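# On the Auxiliary Alphabets and the Computability of Marton-Type Inner Regions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether the single-letter inner regions obtained by superposition and binning can be evaluated. Marton's region for three receivers (with common messages) and Muramatsu's nine-message region for the interference channel are shown to have no bound on the auxiliary alphabets in terms of the channel alphabets. With four receivers, no bound exists even for one fixed channel and private messages. The first two regions can nevertheless be computed to any accuracy. When the number of receivers is unrestricted, exact membership in Marton's region is undecidable, and the region can be approximated by an algorithm if and only if the closed entropic cones can.

## I. Introduction

A single-letter region is a union over auxiliary random variables, and the usual way to make it computable is to bound their alphabets. For Marton's two-receiver broadcast region [2], such a bound was found only thirty years later, by Gohari and Anantharam [3]. The three-receiver region of Padakandla and Pradhan [4] has seven auxiliary variables that range over all finite alphabets.

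Muramatsu [1] showed that the Han-Kobayashi [5] and Jiang-Xin-Garg [6] regions are achievable without rate splitting, and proposed an extension with nine auxiliary variables. He left cardinality bounds as a future challenge and noted that the region could be computed if the supports were bounded [1, Remark 1 and Sec. XI].

The Han-Kobayashi and Marton regions are now known to be suboptimal [7], [8], and capacities of networks can be uncomputable [9]. Those results concern codes of unbounded length. Here we study the one-letter formulas themselves, and obtain the following.

- **Exact cardinality bounds do not exist** for the three-receiver region with common messages, for the nine-message region, or for the four-receiver region with private messages. See Section V.
- **Approximate bounds do exist** for three-receiver broadcast channels, and for two decoders with any number of encoders. These regions, including that of [4], are therefore computable. See Section VI.
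- **With an unrestricted number of receivers**, Marton's region is as hard to approximate as the closed entropic cone, and exact membership is undecidable. See Section VII.
- **The extension in [1] does not enlarge** the Han-Kobayashi or Jiang-Xin-Garg region, with or without rate splitting. This answers Questions 2 and 3 of [1]. See Section VIII.

Several ideas are borrowed. Appending channel-independent variables to the auxiliaries comes from [1, Sec. VIII]. The description of superposition by up-sets follows Romero and Varanasi [10]. The study of a point where every receiver operates at capacity follows [4]. Our counterexamples use independent variables on a cycle. Bounded alphabets suffice to reproduce a joint output distribution in such a model [11], so we impose one-sided degree conditions of the kind studied in [12]. Our sampling step is a one-shot likelihood encoder [13], analyzed as in importance sampling [14]. The reduction in Section VII is modeled on Chan and Grant [15] and uses a theorem of Yashfe [16].

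## II. Definitions and Notations

Random variables are finite-valued, logarithms have base 2, and $h_2$ is the binary entropy. Distances are in the maximum norm. We write $U_{\mathcal A}\equiv\{U_s\}_{s\in\mathcal A}$ and $R(\mathcal A)\equiv\sum_{s\in\mathcal A}R_s$.

A memoryless channel has encoders $\mathcal I\equiv\{1,\dots,L\}$, input $X\equiv X_{\mathcal I}$, and decoders $\mathcal J\equiv\{1,\dots,K\}$. For nonempty $J\subset\mathcal J$, message $(0,J)$ is known to all encoders and message $(i,J)$ only to Encoder $i$. Both are wanted by the decoders in $J$. Let $\mathcal S$ be the set of all indices, $\mathcal S_i$ the set of those with first entry $i$, and $\mathcal D_j$ the set of those with $j\in J$.

For a broadcast channel ($L=1$) we put $\mathcal S_1\equiv\emptyset$ and write $J$ for $(0,J)$. A rate vector is *private* if $R_J=0$ for $|J|\ge2$. For $L=K=2$ there are nine messages. As in [1], we then write $ij$ for $(i,\{j\})$ and $i0$ for $(i,\{1,2\})$, and put $1'\equiv2$, $2'\equiv1$.

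A set $\mathcal A\subset\mathcal S$ is an *up-set* if $(i,J)\in\mathcal A$ and $J\subset J'$ imply $(i,J'),(0,J')\in\mathcal A$. Every nonempty up-set contains $\top\equiv(0,\mathcal J)$. The smallest up-set containing $s=(i,J)$ is
$$\langle s\rangle=(\mathcal S_0\cup\mathcal S_i)\cap\bigcap_{j\in J}\mathcal D_j,\tag{1}$$
and we let $\mathcal P_s\equiv\langle s\rangle\setminus\{s\}$.

A distribution is *admissible* if it has the form
$$\mu_{U_{\mathcal S_0}}\Big[\prod_{i\in\mathcal I}\mu_{U_{\mathcal S_i}X_i|U_{\mathcal S_0}}\Big]\mu_{Y_{\mathcal J}|X}.$$

A family of compact sets is *computable* if one algorithm, given a description of a member and a rational $\varepsilon>0$, lists finitely many rational points within Hausdorff distance $\varepsilon$ of that member. Channels are described by rational transition probabilities.

Let $\overline\Gamma{}^*_d$ be the closure of the set of entropy vectors of $d$ random variables. It is a convex cone [17]. We use two published facts about it.

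- **[16, Theorem 1]** No algorithm decides, given $d$ and an integer vector $h$, whether $h\in\overline\Gamma{}^*_d$.
- **[18]** If $g\in\overline\Gamma{}^*_d$ has ground set $\mathcal E$, then its *tight part* $A\mapsto g(A)-\sum_{e\in A}[g(\mathcal E)-g(\mathcal E\setminus\{e\})]$ also lies in $\overline\Gamma{}^*_d$.

## III. Muramatsu Region and Marton Region

Let $\mathcal R$ be the closed convex hull of all $R\ge0$ for which some admissible distribution and some $r\ge0$ satisfy
$$(R+r)(\mathcal A)\le H(U_{\mathcal A})\quad\text{for }\mathcal A\subset\mathcal S_0,\tag{2}$$
$$(R+r)(\mathcal B)\le H(U_{\mathcal B}|U_{\mathcal S_0})\quad\text{for }i\in\mathcal I,\ \mathcal B\subset\mathcal S_i,\tag{3}$$
$$r(\mathcal D_j\setminus\mathcal A)\ge H(U_{\mathcal D_j}|U_{\mathcal A},Y_j)\quad\text{for }j\in\mathcal J,\ \mathcal A\subset\mathcal D_j.\tag{4}$$
It lies in the capacity region $\mathcal C$ by [1, Theorem 7]. For $L=K=2$ it is the region $\overline{\mathcal R}_{\mathrm{CRNG}}$ of [1].

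For a broadcast channel, *Marton's region* is defined as follows. Obtain $\widetilde R$ from $R$ by moving parts of each $R_J$ to supersets of $J$. Choose binning rates $S\ge0$ with $S_\top=0$ such that, for all up-sets $\mathcal A$,
$$S(\mathcal A)\ge\sum_{J\in\mathcal A}H(U_J|U_{\mathcal P_J})-H(U_{\mathcal A}),\tag{5}$$
$$(\widetilde R+S)(\mathcal D_j\setminus\mathcal A)\le\sum_{J\in\mathcal D_j\setminus\mathcal A}H(U_J|U_{\mathcal P_J})-H(U_{\mathcal D_j}|U_{\mathcal A},Y_j)\quad\text{if }\mathcal A\subset\mathcal D_j.\tag{6}$$
All entropies may be conditioned on a time-sharing variable, and the closed convex hull is taken. For $K=3$ and private rates, these are the conditions of [4, Sec. II-D].

One formulation covers both regions.

**Definition 1.** A *solution* for $R\ge0$ is an admissible distribution and a real vector $r$, of any sign, satisfying (2)–(4) whenever $\mathcal A$ and $\mathcal S_0\cup\mathcal B$ are up-sets. An *$\varepsilon$-solution* may violate each of these inequalities by $\varepsilon$. Let $\mathcal R_N$ be the set of $R$ having a solution in which every $U_s$ with $s\ne\top$ takes at most $N$ values.

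Time sharing is included. If the inequalities hold conditionally on $Q$, append $Q$ to $U_\top$ and add $H(Q)$ to $r_\top$. The next two lemmas are proved in the Appendix.

**Lemma 1.** $\mathcal R_N$ is closed and convex, and the alphabet of $U_\top$ can be bounded in terms of $K$, $L$ and the input alphabets. The closure of $\bigcup_N\mathcal R_N$ is $\mathcal R$. For a broadcast channel, $\mathcal R$ equals Marton's region. Restricting the auxiliary alphabets to size $N$ in either definition gives a subset of $\mathcal R_N$.

**Lemma 2.** Suppose $R$ has an $\varepsilon$-solution with alphabets of size at most $N$ for $s\ne\top$. Then $R'\in\mathcal R_{N^{L+1}}$, where
$$R'_s\equiv\max\{0,\ R_s-(L+2)(|\mathcal S|+1)\varepsilon\}.$$

For a solution, let $\delta(\mathcal A)\equiv H(U_{\mathcal A})-r(\mathcal A)$. For all up-sets we have
$$\delta(\mathcal A)+\delta(\mathcal B)-\delta(\mathcal A\cup\mathcal B)-\delta(\mathcal A\cap\mathcal B)=I(U_{\mathcal A};U_{\mathcal B}|U_{\mathcal A\cap\mathcal B}),\tag{7}$$
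$$\delta(\mathcal A)\ge R(\mathcal A),\tag{8}$$
$$\delta(\mathcal D_j)-\delta(\mathcal A)\le I(U_{\mathcal D_j};Y_j)-I(U_{\mathcal A};Y_j)\quad\text{if }\mathcal A\subset\mathcal D_j,\tag{9}$$
$$\delta(\mathcal S)=\delta(\mathcal S_0)+\sum_{i\in\mathcal I}[\delta(\mathcal S_0\cup\mathcal S_i)-\delta(\mathcal S_0)].\tag{10}$$
Here (9) restates (4), and (10) follows from admissibility. For (8), apply (2) and (3) to
$$H(U_{\mathcal A})\ge H(U_{\mathcal A\cap\mathcal S_0})+\sum_{i\in\mathcal I}H(U_{\mathcal A\cap\mathcal S_i}|U_{\mathcal S_0}).$$
An up-set is *tight* if (8) is an equality. By (7), unions and intersections of tight up-sets are tight.

## IV. Cardinality Bounds and Computability

The following results are proved in Sections V–VIII. The channels constructed in Theorems 1 and 3 have rational transition probabilities.

**Theorem 1.**

(a) There are three-receiver broadcast channels $W_2,W_3,\dots$ on the same alphabets such that $\mathcal R_N\ne\mathcal R$ for $W_b$ whenever $N\le2^b$. The missing rate vector uses private and pairwise common messages.

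(b) There is such a sequence of channels for the nine-message region ($L=K=2$) as well.

(c) There is one four-receiver broadcast channel for which $\mathcal R\setminus\mathcal R_N$ contains a private rate vector for every $N$.

**Theorem 2.** Assume that $K=2$, or that $L=1$ and $K=3$. For $N\ge4$, every point of $\mathcal R$ is within distance
$$c\,\frac{\log\log N}{\log N}$$
of $\mathcal R_N$, where $c$ is computable from $L$ and the sizes of the output alphabets. For these channels $\mathcal R$ is computable, and so is each section obtained by setting some rates to zero.

**Theorem 3.** Consider broadcast channels with an unrestricted number of receivers.

(a) No algorithm decides whether a given private integer rate vector lies in Marton's region of a given channel.

(b) Marton's regions are computable if and only if the sets $\overline\Gamma{}^*_d\cap[0,1]^{2^d}$, $d\ge1$, are computable.

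**Theorem 4.** Rate splitting does not enlarge $\mathcal R$. For $L=K=2$, the section $R_{01}=R_{02}=R_{12}=R_{21}=0$ of $\mathcal R$ equals the region $\mathcal R_{\mathrm{CRNG}}$ of [1], which is defined by (2)–(4) with only the indices $00,10,11,20,22$.

Together with [1, Theorem 3 and Corollary 4], Theorem 4 shows that the nine-message extension yields exactly the Jiang-Xin-Garg and Han-Kobayashi regions for their respective problems.

## V. Proof of Theorem 1

### A. Receivers Operating at Capacity

**Lemma 3.** Suppose a solution satisfies $I(X;Y_j)\le R(\mathcal D_j)$ for every $j$. Then:

(i) $I(X;Y_j)=R(\mathcal D_j)$ and $I(X;Y_j|U_{\mathcal D_j})=0$.

(ii) $I(U_{\mathcal A};Y_j)\le R(\mathcal A)$ for every up-set $\mathcal A\subset\mathcal D_j$.

(iii) $I(U_{\mathcal A};U_{\mathcal B}|U_{\mathcal A\cap\mathcal B})=0$ for all up-sets, and $\mu_{U_{\mathcal S}}=\prod_s\mu_{U_s|U_{\mathcal P_s}}$.

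*Proof.* By (8) and (9),
$$R(\mathcal D_j)\le\delta(\mathcal D_j)\le I(U_{\mathcal D_j};Y_j)\le I(X;Y_j)\le R(\mathcal D_j).$$
This gives (i), and then (9) gives (ii).

Every $\mathcal D_j$ is tight, so $\mathcal S$ is tight. By (2), (3) and (10), so are $\mathcal S_0$ and every $\mathcal S_0\cup\mathcal S_i$. By (1), all up-sets are tight, and (7) gives the conditional independences. For the factorization, list $\mathcal S$ so that initial segments are up-sets, and apply these independences to $\langle s\rangle$ and the segment preceding $s$. ∎

We use two consequences. By (i), an input bit that Decoder $j$ sees through an erasure channel with positive pass probability is a function of $U_{\mathcal D_j}$. By (iii), a common function of $U_{\mathcal A}$ and $U_{\mathcal B}$ is a function of $U_{\mathcal A\cap\mathcal B}$.

In the other direction, let the $U_s$ be independent and put $r_s\equiv H(U_s)-R_s$. Then $\delta(\mathcal A)=R(\mathcal A)$, and we have a solution provided that
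$$I(U_{\mathcal A};Y_j)\le R(\mathcal A)\ \text{ for all up-sets }\mathcal A\subset\mathcal D_j,\ \text{ with equality for }\mathcal A=\mathcal D_j.\tag{11}$$

Large alphabets will be forced by the next lemma.

**Lemma 4.** Let $A_1,\dots,A_p$ be independent, with indices modulo $p\ge3$. Let $G_1,\dots,G_p$ be bits that are conditionally independent given these variables, the conditional law of $G_t$ depending only on $(A_t,A_{t+1})$. Assume that $\Pr(G_t=1|A_t)=1/k$ for all $t$, and that the number of zeros among the $G_t$ is never exactly one. Then $A_1$ takes at least $k$ values.

*Proof.* Fix $a_1$ in the support of $A_1$. Successively choose $a_2,\dots,a_p$ in the supports with $\Pr(G_t=1|a_t,a_{t+1})>0$ for $t<p$. Given this tuple, the event $G_1=\dots=G_{p-1}=1$ has positive probability and is independent of $G_p$. Hence $\Pr(G_p=1|a_p,a_1)=1$, and
$$\Pr(A_1=a_1)\le\Pr(G_p=1|a_p)=1/k.\qquad∎$$

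For input bits $(G,F)$, let $\widetilde F$ equal $F$ if $G=0$ and a fair coin if $G=1$. For $b\ge2$, the channel $\mathsf G_b$ outputs $\widetilde F$, and also outputs $G$ through an erasure channel with pass probability $1/b$.

If $\Pr(G=1)=\alpha$, the mutual information across $\mathsf G_b$ is at most $h_2(\alpha)/b+1-\alpha$. Equality holds when $F$ is uniform and independent of $G$, and then $G$ alone contributes $h_2(\alpha)/b\le1/2$. The unique maximizer is $\alpha=1/k$ with $k\equiv2^b+1$, and the capacity is $\gamma\equiv(\log k)/b>1$.

All component channels below have independent noises. Hence the mutual information across several components equals the sum of the separate mutual informations only if their outputs are independent.

### B. Three Receivers

Indices $t$ are taken modulo 3. The input consists of bits $P_t,G_t,F_t$, subject to the number of zeros among $G_1,G_2,G_3$ not being one. Decoder $t$ observes:

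- $P_t$;
- $P_{t+1}$ through an erasure channel with pass probability $1/2$;
- $(G_t,F_t)$ through $\mathsf G_b$.

Thus $I(X;Y_t)\le3/2+\gamma$. Let
$$R_\top\equiv0,\qquad R_{\{t-1,t\}}\equiv1,\qquad R_{\{t\}}\equiv\gamma-1/2,$$
so that $R(\mathcal D_t)=3/2+\gamma$. Write $A_t\equiv U_{\{t-1,t\}}$.

To see that $R\in\mathcal R$, take $a_t$ uniform on $\{1,\dots,k\}$ and $P_t,F_t$ uniform, all independent. Let $U_\top$ be constant, and put
$$A_t\equiv(a_t,P_t),\qquad U_{\{t\}}\equiv F_t,\qquad G_t\equiv1[a_t=a_{t+1}].$$
The input constraint holds because two of the equalities imply the third. We have $I(A_t;Y_t)=1$, $I(A_{t+1};Y_t)=1/2$, $I(A_t,A_{t+1};Y_t)\le2$ and $I(U_{\mathcal D_t};Y_t)=3/2+\gamma$. This is (11).

Now take any solution for $R$. By Lemma 3(i), each component operates at capacity and their outputs are independent. So $P_t$ is uniform and independent of $G_t$, and $\Pr(G_t=1)=1/k$.

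The bits $P_t,P_{t+1},G_t$ are functions of $U_{\mathcal D_t}$. Hence $P_t$ is a function of $U_{\mathcal D_{t-1}\cap\mathcal D_t}=(U_\top,A_t)$. Lemma 3(ii) gives
$$1\ge I(U_\top,A_t;Y_t)\ge1+\tfrac1b\,I(U_\top,A_t;G_t|P_t).$$
Therefore $G_t$ is independent of $(U_\top,A_t)$. By Lemma 3(iii), the hypotheses of Lemma 4 hold given any value of $U_\top$. So $A_1$ takes at least $k>2^b$ values. This proves (a).

### C. Nine Messages

Encoder $i$ sends five bits $P_i,G_{i1},F_{i1},G_{i2},F_{i2}$. An input pair is *legal* if the number of zeros among the four $G_{ij}$ is not one. For a legal pair, $Y_j=(Y_j',Y_j'')$, where:

- $Y'_j$ consists of $P_j$, and $(G_{jj},F_{jj})$ through $\mathsf G_b$;
- $Y''_j$ consists of $P_{j'}$ with pass probability $1/2$, and $(G_{j'j},F_{j'j})$ through $\mathsf G_b$.

For an illegal pair, $Y_j$ is drawn from the capacity-achieving output distribution of this product of four channels. Every legal row has divergence at most $3/2+2\gamma$ from that distribution. Hence
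$$I(X;Y_j)\le(3/2+2\gamma)\Pr(\text{legal}).$$
Let
$$R_{00}\equiv R_{jj}\equiv0,\qquad R_{j0}\equiv1,\qquad R_{0j}\equiv\gamma,\qquad R_{j'j}\equiv\gamma-1/2,$$
so that $R(\mathcal D_j)=3/2+2\gamma$.

Take $a_i,z_j$ uniform on $\{1,\dots,k\}$ and $P_i,F_{ij}$ uniform, all independent. Let $U_{00}$ be constant, and put
$$U_{i0}\equiv(a_i,P_i),\qquad U_{0j}\equiv z_j,\qquad U_{ij}\equiv F_{ij},\qquad G_{ij}\equiv1[a_i=z_j].$$
The input is legal and $I(U_{\mathcal D_j};Y_j)=R(\mathcal D_j)$. For an up-set $\mathcal A\subset\mathcal D_j$ we have $I(U_{\mathcal A};Y'_j)\le R(\mathcal A\cap\{j0,0j\})$. The remaining term $I(U_{\mathcal A};Y''_j|Y'_j)$ is zero if $j'0\notin\mathcal A$, at most 1 if $j'j\notin\mathcal A$, and always at most $1/2+\gamma$. So (11) holds and $R\in\mathcal R$.

Conversely, Lemma 3 applies to every solution for $R$. The input is legal almost surely, each component operates at capacity, and the component outputs are independent.

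By admissibility and Lemma 3(iii), the law of $X_i$ given $U_{\mathcal D_j}$ depends only on $U_{\langle ij\rangle}$. So $P_i$ and $G_{ij}$ are functions of $U_{\langle ij\rangle}$, and $P_i$ is a function of $U_{\langle i0\rangle}$. Also $I(X;Y'_j|U_{\langle jj\rangle})=0$. Thus
$$I(U_{\langle j0\rangle};P_j)=1=R(\langle j0\rangle),\qquad I(U_{\langle jj\rangle};Y'_j)=1+\gamma=R(\langle jj\rangle).$$

By Lemma 3(ii) and the independence of the component outputs, $G_{jj}$ is independent of $(U_{00},U_{j0})$, and $G_{j'j}$ is independent of $(U_{00},U_{0j})$. Given $U_{00}$, apply Lemma 4 to the variables $(U_{10},U_{01},U_{20},U_{02})$ and the bits $(G_{11},G_{21},G_{22},G_{12})$. This proves (b).

### D. One Channel with Private Messages

A *lock* is the channel with inputs $\Phi,V\in\mathbb F_2^c$ and output $\Lambda\equiv(\sigma,\Phi+\sigma V)$, where $\sigma$ is a fair bit. Its capacity is $c$. If $(\Phi^n,V^n,Z)$ is independent of $\sigma^n$, then
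$$H(\Lambda^n|\sigma^n,Z)\ge\tfrac12H(V^n|Z).\tag{12}$$
Indeed, the outputs for a sequence $\sigma^n$ and for its complement add up to $V^n$.

Keep the inputs of Section V-B, and add $\Theta_t\in\mathbb F_2^4$ and $\Phi_t\in\mathbb F_2^8$ for $t=1,2,3$. Decoder $t\le3$ observes:

- $P_t$;
- $P_{t+1}$ and $G_t$, each with pass probability $1/2$;
- the lock with inputs $\Phi_t$ and $(\Theta_t,\Theta_{t+1})$.

Decoder 4 observes $\widetilde F_1,\widetilde F_2,\widetilde F_3$, and observes $\Theta\equiv(\Theta_1,\Theta_2,\Theta_3)$ with pass probability $1/4$. With $\alpha_t\equiv\Pr(G_t=1)$,
$$I(X;Y_t)\le\tfrac{19}2+\tfrac12h_2(\alpha_t),\qquad I(X;Y_4)\le\tfrac14H(\Theta)+\sum_t(1-\alpha_t).\tag{13}$$
For any integer $k\ge65$, consider the private rates
$$R_t\equiv\tfrac{15}2+\tfrac12h_2(1/k),\qquad R_4\equiv6-3/k.$$

To see that $R\in\mathcal R$, move one bit of $R_4$ to each set $\{t-1,t,4\}$. Choose $a_t,P_t,G_t,F_t$ as in Section V-B, and $\Theta_t,\Phi_t$ independent and uniform. Put
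$$U_{\{t-1,t,4\}}\equiv(a_t,P_t,\Theta_t),\qquad U_{\{t\}}\equiv\Phi_t,\qquad U_{\{4\}}\equiv(F_1,F_2,F_3),$$
and let the other auxiliaries be constant. For the split rates, (11) holds at Decoders 1–3 as before. It holds at Decoder 4 because each $\Theta_t$ contributes one bit, while the $\widetilde F_t$ contribute only when $\{4\}\in\mathcal A$.

Conversely, take any solution and let $\Delta\equiv\sum_t(1/k-\alpha_t)$. Since $I(X;Y_4|U_{\mathcal D_4})\ge\frac14H(\Theta|U_{\mathcal D_4})$, (13) gives
$$R_4\le I(U_{\mathcal D_4};Y_4)\le R_4-3+\Delta+\tfrac14I(\Theta;U_{\mathcal D_4}).$$
In particular $\Delta\ge0$. Let $\mathcal A$ be an up-set with $\{4\}\notin\mathcal A$, and let $\mathcal B\equiv\mathcal A\cap\mathcal D_4$. By (7)–(9),
$$\begin{aligned}\delta(\mathcal A)&\ge R(\mathcal A)+R_4-I(U_{\mathcal D_4};Y_4)+\tfrac14I(\Theta;U_{\mathcal B})+I(U_{\mathcal A};U_{\mathcal D_4}|U_{\mathcal B})\\&\ge R(\mathcal A)+3-\Delta-\tfrac14I(\Theta;U_{\mathcal D_4}|U_{\mathcal B})+I(U_{\mathcal A};U_{\mathcal D_4}|U_{\mathcal B})\\&\ge R(\mathcal A)+3-\Delta-\tfrac14H(\Theta|U_{\mathcal A}).\end{aligned}\tag{14}$$
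The last step uses $I(\Theta;U_{\mathcal D_4}|U_{\mathcal B})\le I(U_{\mathcal A};U_{\mathcal D_4}|U_{\mathcal B})+H(\Theta|U_{\mathcal A})$.

Let $e_t\equiv H(\Theta_t,\Theta_{t+1}|U_{\mathcal D_t})$. By (9) and (12)–(14),
$$R_t+2-\Delta-\frac{e_t}4\le\delta(\mathcal D_t)\le I(X;Y_t)-\frac{e_t}2\le R_t+2+\frac{h_2(\alpha_t)-h_2(1/k)}2-\frac{e_t}2.$$
Sum over $t$ and bound $h_2$ by its tangent at $1/k$. This gives
$$\tfrac14\sum_te_t\le\big[3-\tfrac12\log(k-1)\big]\Delta\le0.$$
Strict concavity forces $\alpha_t=1/k$. Hence $\Delta=e_t=0$ and $\delta(\mathcal D_t)=I(X;Y_t)=R_t+2$.

Next let $e\equiv H(\Theta_t|U_{\mathcal D_{t-1}\cap\mathcal D_t})$. By (14),
$$\delta(\mathcal D_{t-1}\cup\mathcal D_t)\ge R_{t-1}+R_t+3,\qquad\delta(\mathcal D_{t-1}\cap\mathcal D_t)\ge1-e/4.$$
So the conditional mutual information in (7) for $\mathcal D_{t-1}$ and $\mathcal D_t$ is at most $e/4$. It is at least $e$, because both $U_{\mathcal D_{t-1}}$ and $U_{\mathcal D_t}$ determine $\Theta_t$. Hence $e=0$.

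For each nonempty $J\subset\{1,2,3\}$, merge $U_J$ with $U_{J\cup\{4\}}$ and add their values of $r$. By (14), this is a solution for Decoders 1–3 with private rates $R_t$ and rate 1 on each pair. It satisfies the hypothesis of Lemma 3. Equality in (13) makes $P_t$ uniform and independent of $G_t$.

The last paragraph of Section V-B, with pass probability $1/2$ in place of $1/b$, now shows that a merged variable takes at least $k$ values. So $R\notin\mathcal R_N$ when $N^2<k$. This proves (c). ∎

## VI. Proof of Theorem 2

We split a solution into a part of bounded density and a rare part. Lemma 5 removes the rare part, and Lemma 6 replaces the other part by a sample. Only Lemma 5 restricts the number of decoders.

### A. Linear Bounds on the Entropies

**Lemma 5.** Under the assumption of Theorem 2, every admissible distribution has a vector $m\in\mathbb R^{\mathcal S}$ such that
$$H(U_{\mathcal A})\le m(\mathcal A),\qquad H(U_{\mathcal B}|U_{\mathcal S_0})\le m(\mathcal B),\qquad H(U_{\mathcal D_j}|U_{\mathcal A})\ge m(\mathcal D_j\setminus\mathcal A)\tag{15}$$
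for the sets that Definition 1 uses in (2), (3) and (4), respectively.

*Proof for $L=1$, $K=3$.* It suffices to have $m(\mathcal A)\ge H(U_{\mathcal A})$ on all up-sets, with equality on each $\mathcal D_j$. Let $V_j\equiv U_{\mathcal D_j}$. Let $m^0$ be the information diagram of $(V_1,V_2,V_3)$, defined by $m^0(\bigcup_{j\in J}\mathcal D_j)=H(V_J)$ [17]. Put
$$t\equiv\max\{0,H(U_\top)-m^0_\top\},\qquad m_J\equiv m^0_J+(-1)^{|J|+1}t.$$
Then $m_\top\ge H(U_\top)$ and $m(\mathcal S)=H(U_{\mathcal S})+t$. Equality holds on $\mathcal D_1$ and on $\mathcal D_1\cup\mathcal D_2$, and
$$m(\mathcal D_1\cap\mathcal D_2)=I(V_1;V_2)\ge H(U_{\mathcal D_1\cap\mathcal D_2}).$$
Up to symmetry, three nonempty up-sets remain:
$$\{\top,12,13\},\qquad\mathcal D_1\cup\{23\},\qquad\{\top,12,13,23\}.$$

If $t>0$, then $m_\top=H(U_\top)$, so $m_J\ge H(U_J|U_\top)$ for each pair $J$. The chain rule settles all three cases.

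If $t=0$, the three values of $m$ are
$$I(V_1;V_2,V_3),\qquad I(V_1,V_2;V_1,V_3),\qquad H(V_{\mathcal J})-\sum_jH(V_j|V_{\mathcal J\setminus\{j\}}).$$
In the first two cases, $U_{\mathcal A}$ is a function of each argument of the mutual information. In the third, it is a function of any two of the $V_j$, so $H(V_{\mathcal J}|U_{\mathcal A})\ge\sum_jH(V_j|V_{\mathcal J\setminus\{j\}})$.

*Proof for $K=2$.* Let $Z\equiv U_{\mathcal S_0}$ and $\psi_j\equiv I(Z;U_{\mathcal D_j})$. Put
$$m_\top\equiv\psi_1+\psi_2-H(Z),\qquad m_{(0,\{j\})}\equiv H(Z)-\psi_{j'},\qquad m_s\equiv H(U_s|U_{\mathcal P_s},Z)\ \text{ for }s\notin\mathcal S_0.$$
The second inequality of (15) follows from the chain rule, and $m(\mathcal S_0)=H(Z)$.

Each $\mathcal D_j\cap\mathcal S_i$ is a chain. So admissibility gives, for every up-set $\mathcal A\subset\mathcal D_j$,
$$H(U_{\mathcal A})=I(Z;U_{\mathcal A})+m(\mathcal A\setminus\mathcal S_0).$$
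Since $m(\mathcal D_j\cap\mathcal S_0)=\psi_j$, we get $m(\mathcal D_j)=H(U_{\mathcal D_j})$. It remains to show $I(Z;U_{\mathcal A})\le m(\mathcal A\cap\mathcal S_0)$ for nonempty $\mathcal A$.

This is clear if $(0,\{j\})\in\mathcal A$. Otherwise $\mathcal A\subset\mathcal D_1\cap\mathcal D_2$, and
$$\psi_1+\psi_2-2I(Z;U_{\mathcal A})\ge H(U_{(0,\{1\})}|U_{\mathcal A})+H(U_{(0,\{2\})}|U_{\mathcal A})\ge H(Z|U_{\mathcal A}).$$
This says that $m_\top\ge I(Z;U_{\mathcal A})$. ∎

### B. Sampling

**Lemma 6.** Let $\nu(u)=\prod_s\nu_s(u_s|u_{\mathcal P_s})$. Suppose an admissible distribution has $\mu_{U_{\mathcal S}}=\lambda\nu$ with $\lambda\le M$. Then there are variables $T_s\in\{1,\dots,N\}$, a variable $Q$ and a vector $m$ with the following properties. The distribution of $(T_{\mathcal S},X,Y_{\mathcal J})$ is admissible given $Q$. For all up-sets $\mathcal A\subset\mathcal B$, and for $Y$ equal to a constant or to some $Y_j$,
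$$\big|H(T_{\mathcal B}|T_{\mathcal A},Y,Q)-H(U_{\mathcal B}|U_{\mathcal A},Y)-m(\mathcal B\setminus\mathcal A)\big|\le2|\mathcal Y||\mathcal S|M/N.$$

*Proof.* Draw a superposition codebook of block length one. Starting from $\top$, for each $s$ and each index tuple $t_{\langle s\rangle}$, draw an entry $u_s(t_{\langle s\rangle})$ from $\nu_s(\cdot|u_{\mathcal P_s}(t))$ with fresh randomness. Let $\pi$ be the law of the codebook $q$. Each $u(t)$ has law $\nu$, so
$$\Pr(q,t,x)\equiv\pi(q)\,N^{-|\mathcal S|}\lambda(u(t))\,\mu(x|u(t))$$
is a distribution. Both $\mu$ and $\nu$ are products of factors that each involve only the common variables and one encoder. Hence this distribution is admissible given $q$.

Let $f^y(u)\equiv\lambda(u)\mu(y|u)\le M$ and $f^y_{\mathcal A}\equiv E_\nu[f^y|u_{\mathcal A}]$. For fixed $t_{\mathcal A}$, let $\widehat f^y_{\mathcal A}$ be the average of $f^y(u(t))$ over the other indices. Put $\phi(z)\equiv z\log z$ and $\kappa_s\equiv-E_\mu\log\nu_s(U_s|U_{\mathcal P_s})$. Since $\mathcal A$ is an up-set,
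$$H(U_{\mathcal A},Y)=\kappa(\mathcal A)-\sum_yE_\nu\phi(f^y_{\mathcal A}),$$
$$H(Q,T_{\mathcal A},Y)=-E\log\pi(Q)+|\mathcal A|\log N-\sum_yE_\pi\phi(\widehat f^y_{\mathcal A}).$$

Under $\pi$, condition on $u_{\mathcal A}(t_{\mathcal A})$. Then $\widehat f^y_{\mathcal A}$ has mean $f^y_{\mathcal A}$. Two of its terms are independent when their indices differ in every coordinate outside $\mathcal A$. The other pairs form a fraction at most $|\mathcal S|/N$, and each has covariance at most $Mf^y_{\mathcal A}$. So the variance is at most $|\mathcal S|Mf^y_{\mathcal A}/N$.

Jensen's inequality and $\ln z\le z-1$ now give
$$0\le E\phi(\widehat f^y_{\mathcal A})-\phi(f^y_{\mathcal A})\le2|\mathcal S|M/N.$$
Subtract the identities for $\mathcal A$ from those for $\mathcal B$, and take $m_s\equiv\log N-\kappa_s$. ∎

### C. Proof of Theorem 2

Take a solution for $R$, and let $C\equiv\sum_j\log|\mathcal Y_j|$. The constants in $O(\cdot)$ are computable from $K$, $L$ and $C$.

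*The dependence among the auxiliaries is bounded.* By (7) and (8), $\delta$ is subadditive under both unions and intersections of up-sets. By (9), $\delta(\mathcal D_j)\le\log|\mathcal Y_j|$, so $\delta(\mathcal S)\le C$. By (3) and (10), $\delta(\mathcal S_0\cup\mathcal S_i)\le C$ for all $i\ge0$. Therefore (1) gives
$$H(U_s|U_{\mathcal P_s})-r_s=\delta(\langle s\rangle)-\delta(\mathcal P_s)\le2C.$$

Let $\nu_s\equiv\mu_{U_s|U_{\mathcal P_s}}$, extended arbitrarily to conditions of probability zero. Put
$$\lambda_0\equiv\frac{\mu_{U_{\mathcal S_0}}}{\prod_{s\in\mathcal S_0}\nu_s},\qquad\lambda_i\equiv\frac{\mu_{U_{\mathcal S_i}|U_{\mathcal S_0}}}{\prod_{s\in\mathcal S_i}\nu_s}.$$
By (2) and (3), $\tau_i\equiv E\log\lambda_i\le2C|\mathcal S|$. The negative part of $\log\lambda_i$ has mean at most 1. Hence, for $M>1$,
$$\Pr(\lambda_i>M)\le(2C|\mathcal S|+1)/\log M.$$

*Removing the rare part.* Let $M\equiv N^{1/(2L+2)}$ with $N$ large. Let $\Xi\equiv(1[\lambda_i>M])_{i=0}^L$ and $\eta\equiv\Pr(\Xi\ne0)$. Then
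$$\eta=O(1/\log N),\qquad H(\Xi)=O(\log\log N/\log N).$$
The distribution given each value of $\Xi$ is admissible. Conditioning all entropies on $\Xi$ violates (2)–(4) by at most $H(\Xi)$.

For each value $\xi\ne0$, let $m^\xi$ be given by Lemma 5. Replace the auxiliaries on that event by constants, and subtract $\Pr(\Xi=\xi)\,m^\xi$ from $r$. By (15), this causes no further violation of (2) and (3). It causes at most $\eta\log|\mathcal Y_j|$ in (4).

*Sampling the rest.* Given $\Xi=0$, the density with respect to $\nu$ is at most $M^{L+1}/(1-\eta)\le2\sqrt N$. Apply Lemma 6 to this part, add $(1-\eta)m$ to $r$, and use $(\Xi,Q)$ for time sharing. The result is an $O(\log\log N/\log N)$-solution with alphabets of size $N$ for $s\ne\top$.

Lemmas 1 and 2 now give the distance bound, after renaming $N^{L+1}$ as $N$. Small $N$ are covered by enlarging $c$.

*The algorithm.* Given $\varepsilon$, choose $N$ by the distance bound, and bound the alphabet of $U_\top$ by Lemma 1. Take a finite net of rational admissible distributions that approximates all entropies in (2)–(4) within $\varepsilon$. Using rational approximations of these entropies and linear programming, list the vectors of an $\varepsilon$-grid that have an $O(\varepsilon)$-solution in the net.

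Every point of $\mathcal R$ is within $O(\varepsilon)$ of a listed vector. Every listed vector is within $O(\varepsilon)$ of $\mathcal R$ by Lemma 2. Since $\mathcal R$ is closed under decreasing rates, its coordinate sections are its projections, so they are computable too. ∎

## VII. Proof of Theorem 3

### A. Construction of a Channel

Let $[d]\equiv\{1,\dots,d\}$. Let $h$ be an integer vector with $h(\emptyset)=0$, $h([d])>0$, and $0\le h(A)\le h([d])$ for all $A\subset[d]$. Every nonzero integer point of $\overline\Gamma{}^*_d$ has this form.

**Lemma 7.** From $h$ one can compute a broadcast channel and a private integer rate vector $R$ such that
$$\kappa^{-1}\operatorname{dist}(h,\overline\Gamma{}^*_d)\le\operatorname{dist}(R,\mathcal C)\le\operatorname{dist}(R,\mathcal R)\le\kappa\operatorname{dist}(h,\overline\Gamma{}^*_d),$$
where $\kappa$ is computable from $d$.

*Proof.* In this proof the constants in $O(\cdot)$ depend only on $d$. Let $\mathcal E$ consist of $[d]$ and of symbols $A^+,A^-$ for each $A\subset[d]$. Give them the sizes
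$$c_i\equiv h(\{i\}),\qquad c_{A^+}\equiv h(A),\qquad c_{A^-}\equiv h([d])-h(A).$$
Write $o\equiv[d]^+$. The *tests* $B\to e$ are
$$\{o\}\to e\ \ (e\ne o),\qquad\{A^+\}\to i\ \ (i\in A),\qquad A\cup\{A^-\}\to o.$$
Call a vector $g$ in the closed entropic cone on $\mathcal E$ *$\varepsilon$-good* if:

- $g(e)\le c_e+\varepsilon$ for all $e$;
- $g(o)\ge c_o-\varepsilon$;
- $g(B\cup\{e\})-g(B)\le\varepsilon$ for every test.

For such $g$, the second and third kinds of test give $|g(A)-h(A)|=O(\varepsilon)$ for all $A\subset[d]$.

Conversely, suppose $Q_1,\dots,Q_d$ have entropies within $\varepsilon$ of $h$. On long i.i.d. blocks, assign $Q_A$ to $A^+$, and assign to $A^-$ a Slepian-Wolf index of $Q_{[d]}$ for side information $Q_A$. Dividing the entropies by the block length gives an $O(\varepsilon)$-good vector.

The channel has inputs $V_e\in\mathbb F_2^{c_e}$. Decoder 0 observes $V_o$ and has rate $R_0\equiv c_o$. Each test $B\to e$ with $c_e>0$ has two decoders. Each such Decoder $j$ has its own input $\Phi_j\in\mathbb F_2^{c_e}$ and rate $R_j\equiv c_e$. It observes $V_B$ and the lock with inputs $\Phi_j$ and $V_e$.

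*From a good vector to $\mathcal R$.* Let $Q_{\mathcal E}$ have an $O(\varepsilon)$-good entropy vector. Let all channel inputs be uniform, independent, and independent of $Q_{\mathcal E}$. Let $J_e$ be the set of decoders whose output is defined using $V_e$.

Start from $r=0$. For each $e$ with $J_e\ne\emptyset$, put $(V_e,Q_e)$ into $U_{J_e}$ and add $c_e$ to $r_{J_e}$. Put $\Phi_j$ into $U_{\{j\}}$. With $\mathcal E(\mathcal A)\equiv\{e:J_e\in\mathcal A\}$,
$$\delta(\mathcal A)=H(Q_{\mathcal E(\mathcal A)})+\sum_{j\ne0:\ \{j\}\in\mathcal A}R_j.$$
If $\{0\}\in\mathcal A$, then $o\in\mathcal E(\mathcal A)$. So (2) holds within $O(\varepsilon)$. For a decoder of the test $B\to e$ and an up-set $\mathcal A\subsetneq\mathcal D_j$,
$$\delta(\mathcal D_j)-\delta(\mathcal A)\le c_e+c(B\setminus\mathcal E(\mathcal A))+O(\varepsilon)=I(U_{\mathcal D_j};Y_j|U_{\mathcal A})+O(\varepsilon).$$
At Decoder 0, (9) holds within $O(\varepsilon)$ because $H(Q_o)\le c_o+O(\varepsilon)$. Lemma 2 gives $\operatorname{dist}(R,\mathcal R)=O(\varepsilon)$.

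*From a code to a good vector.* Take a sufficiently reliable code of large length $n$, with messages $M_j$ and rates within $\varepsilon$ of $R$. Fano's inequality gives
$$H(V_o^n)\ge nc_o-O(n\varepsilon),\qquad H(V_o^n|M_0)=O(n\varepsilon).$$
For a decoder of the test $B\to e$, Fano's inequality and (12) give
$$H(V_e^n|M_j,V_B^n)\le2I(M_j;V_B^n)+O(n\varepsilon).\tag{16}$$

For $B=\{o\}$ we have $I(M_j;V_o^n)\le H(V_o^n|M_0)$. Hence $H(V_e^n|M_0,M_j)=O(n\varepsilon)$ for both decoders $j_1,j_2$ of this test. The messages are independent, so
$$H(V_e^n|M_0)\le H(V_e^n|M_0,M_{j_1})+H(V_e^n|M_0,M_{j_2})=O(n\varepsilon).$$

It follows that $I(M_j;V_{\mathcal E}^n)=O(n\varepsilon)$ for all $j\ne0$. Then (16) gives $H(V_e^n|V_B^n)=O(n\varepsilon)$ for every test; this is trivial when $c_e=0$. So the entropy vector of $V^n_{\mathcal E}$, divided by $n$, is $O(\varepsilon)$-good. ∎

### B. Proof of Theorem 3

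By Lemma 7, $R\in\mathcal R$ if and only if $h\in\overline\Gamma{}^*_d$. So (a) follows from [16, Theorem 1].

Suppose Marton's regions are computable. For each $h$ as above with entries at most an integer $q$, estimate $\operatorname{dist}(R,\mathcal R)$ within 1, and retain $h/q$ if the estimate is at most $\kappa+1$. Retain the origin as well. If $g\in\overline\Gamma{}^*_d\cap[0,1]^{2^d}$, then $\lfloor qg\rfloor/q$ is retained. Every retained point is within $O(1/q)$ of this set. Hence these sets are computable.

Conversely, suppose the sets $\overline\Gamma{}^*_d\cap[0,1]^{2^d}$ are computable. Repeat Section VI-C with $L=1$, but keep the rare part as the vector
$$g(\mathcal A)\equiv\eta\,H(U_{\mathcal A}|\Xi\ne0).$$
Up to an error $\eta C$, it adds $g(\mathcal A)$ to the right side of (2) and $g(\mathcal D_j)-g(\mathcal A)$ to that of (4). It also satisfies
$$\sum_s[g(\langle s\rangle)-g(\mathcal P_s)]-g(\mathcal S)\le\tau_0+1.$$
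Indeed, conditioning on $\Xi$ increases $\tau_0$ by at most $H(\Xi)\le1$, and the part $\Xi=0$ contributes a nonnegative amount.

We can also bound the size of $g$. On long blocks from the rare part, replace each $U_s$ by a Slepian-Wolf index for side information $U_{\mathcal P_s}$. In the limit we obtain $g'\in\overline\Gamma{}^*_{|\mathcal S|}$ that agrees with $g$ on up-sets and has $g'(\{s\})=g(\langle s\rangle)-g(\mathcal P_s)$. Its tight part $g''$ lies in the cone by [18], and
$$g''(\{s\})=g'(\{s\})+g'(\mathcal S\setminus\{s\})-g'(\mathcal S)\le\tau_0+1.$$
The difference $g'-g''$ is additive over $s$, so it can be absorbed into $r$.

Thus every $R\in\mathcal R$ satisfies the conditions of Definition 1 within $\varepsilon$, using a distribution on computably bounded alphabets together with a computably bounded vector $g''$ of the cone. Conversely, every such $R$ is within $O(\varepsilon)$ of $\mathcal R$. To see this, append independent variables whose entropy vector approximates $g''$, and apply Lemma 2. The algorithm of Section VI-C, run also over a net of vectors $g''$, therefore computes $\mathcal R$. ∎

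## VIII. Proof of Theorem 4

Suppose $\widetilde R$ is obtained from $R$ by rate splitting and has a solution. There are two elementary moves.

- If rate was moved from $(i,J)$ to $(i,J')$ with $J\subset J'$, the same solution works for $R$.
- If rate $t$ was moved from $(0,J)$ to $(i,J)$, decrease $r_{(0,J)}$ and increase $r_{(i,J)}$ by $t$. The left sides of (2) and (3) for $R$ are then those for $\widetilde R$. The left side of (4) does not decrease on up-sets.

This proves the first assertion.

For the second, the inclusion of $\mathcal R_{\mathrm{CRNG}}$ in the section is [1, Theorem 6]. Conversely, take a solution with $R_s=0$ for $s\in\{01,02,12,21\}$. Increase each of these four $r_s$ until an inequality (2) or (3) containing it becomes an equality. Subtracting the inequality with $s$ removed gives
$$r_{0j'}\ge H(U_{0j'}|U_{00},U_{0j}),\qquad r_{jj'}\ge H(U_{jj'}|U_{\mathcal S_0},U_{j0},U_{jj}).\tag{17}$$

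Merge $U_{01}$ and $U_{02}$ into $U_{00}$, and merge $U_{jj'}$ into $U_{j0}$, adding the corresponding values of $r$. The new conditions (2) and (3) are among the old ones.

Decoder $j$ now also recovers $U_{0j'}$ and $U_{jj'}$. Expand the entropy in the new condition (4) by the chain rule, in the order $U_{\mathcal D_j},U_{0j'},U_{jj'}$. The old condition for $\mathcal A\cap\mathcal D_j$ bounds the first term. Each other term either vanishes because its variable is in the condition, or is bounded by (17).

We have obtained a solution on five indices. The padding argument of Appendix A applies to this index set and gives $R\in\mathcal R_{\mathrm{CRNG}}$. Taking closures completes the proof, since a solution remains valid when rates decrease. ∎

## IX. Concluding Remarks

For the three-receiver region and the nine-message region, computability holds although exact cardinality bounds fail. With more receivers, rare values of the auxiliaries can carry an arbitrary entropy vector, and Theorem 3(b) shows that this is the only possible obstacle to approximating Marton's region. Theorem 3(a) concerns exact membership and does not by itself exclude approximation.

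The following questions are not settled here.

1. Is there an exact cardinality bound for three receivers with private messages only?
2. Can a single channel replace the sequences in Theorem 1(a) and (b)?
3. Is Marton's region computable for four receivers?
4. Can the error in Theorem 2 be reduced to a negative power of $N$?

## Appendix

### A. Proof of Lemma 1

*The set $\mathcal R_N$.* Convexity follows from time sharing. Hold $H(U_\top)-r_\top$ fixed. Every inequality in Definition 1 then involves only entropies conditioned on $U_\top$ and the numbers $H(Y_j)$. The support lemma [19, Appendix C] preserves these conditional entropies and the input distribution, and hence the slack in every inequality, with a bounded alphabet for $U_\top$.

The pairs of rate vectors and entropy values for which a suitable $r$ exists form a polyhedron. Admissible distributions on fixed alphabets form a compact set. Hence $\mathcal R_N$ is closed.

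*Padding.* Any choice satisfying (2)–(4) is a solution. Conversely, given a solution, append independent uniform bits to each $U_s$ and increase $r_s$ by their number, until $r\ge0$. Then replace $U_s$ by $U_{\langle s\rangle}$. For an arbitrary set, each of (2)–(4) now follows from the same inequality for the up-set that it generates. So $\mathcal R$ is the closure of $\bigcup_N\mathcal R_N$.

*Marton's region.* The substitution $r_J\equiv H(U_J|U_{\mathcal P_J})-\widetilde R_J-S_J$ turns (5) and (6) into a solution for $\widetilde R$, and hence for $R$.

Conversely, take a solution and let $\rho_J\equiv\delta(\langle J\rangle)-\delta(\mathcal P_J)$. We modify the solution and find a splitting $\widetilde R$ that satisfies (8), $\widetilde R\le\rho$ and $\widetilde R_\top=\rho_\top$. Then $S\equiv\rho-\widetilde R$ satisfies (5) and (6).

*Step 1.* Let $\mathcal B$ minimize $\delta$ over nonempty up-sets. Merge the variables of $\mathcal B$, and their values of $r$, into the index $\top$. For nonempty $\mathcal A$, the value $\delta(\mathcal A)$ becomes $\delta(\mathcal A\cup\mathcal B)$, so (2) is preserved.

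For nonempty $\mathcal A$, (4) follows from the old condition for $(\mathcal A\cup\mathcal B)\cap\mathcal D_j$. For $\mathcal A=\emptyset$, use also
$$r(\mathcal B\setminus\mathcal D_j)\ge H(U_{\mathcal B}|U_{\mathcal B\cap\mathcal D_j}),$$
which holds by minimality. We may thus assume $\delta(\mathcal A)\ge\rho_\top$ for all nonempty up-sets.

*Step 2.* Suppose $t\equiv-\rho_J>0$. By Step 1, $p\equiv K-|J|\ge2$. Take $p$ uniform bit strings subject to having sum zero, independent of the other variables. By time sharing, let their mean length be $t$. Append one of them to each $U_{J\cup\{j\}}$ with $j\notin J$, add $t$ to each corresponding value of $r$, and subtract $t$ from $r_J$.

This lowers $\delta(\mathcal A)$ by $t$ exactly when $\mathcal P_J\subset\mathcal A$ and $J\notin\mathcal A$, and leaves the other values unchanged. By (7), the lowered value is still at least $\delta(\mathcal A\cup\{J\})$. If such an $\mathcal A$ lies in $\mathcal D_j$, then $j\in J$, because $p\ge2$. So (8), (9) and the conclusion of Step 1 follow from their versions for $\mathcal A\cup\{J\}$.

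Now $\rho_J=0$, and the other values of $\rho$ are unchanged. Repeating this gives $\rho\ge0$.

*Step 3.* Among the splittings of $R$ satisfying (8), choose $\widetilde R$ to maximize $\sum_J|J|\widetilde R_J$. Suppose $J\ne\top$ and $\widetilde R_J>0$. For every $J'\supsetneq J$, maximality gives an up-set, tight for $\widetilde R$, that contains $J'$ but not $J$. Their union $\mathcal A_J$ is tight and contains $\mathcal P_J$. Hence
$$\widetilde R_J\le\delta(\mathcal A_J\cup\{J\})-\delta(\mathcal A_J)\le\rho_J.$$

The intersection of all these $\mathcal A_J$ is nonempty and tight, and has total rate $\widetilde R_\top$. By Step 1 and (8), $\widetilde R_\top=\rho_\top$. If there is no such $J$, increase $r_\top$ until $\rho_\top=\widetilde R_\top$; Step 1 keeps (8) valid. ∎

### B. Proof of Lemma 2

Assume $\varepsilon>0$ and add $\varepsilon$ to every $r_s$. Then (4) holds exactly, while (2) and (3) hold within $\varepsilon'\equiv(|\mathcal S|+1)\varepsilon$.

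For each $i\in\mathcal I$, let $\mathcal B_i$ minimize
$$\delta(\mathcal S_0\cup\mathcal B)-\delta(\mathcal S_0)-R'(\mathcal B)$$
over the sets $\mathcal B\subset\mathcal S_i$ of Definition 1. This expression is zero for the empty set and positive when $R'(\mathcal B)>0$. Hence $R'(\mathcal B_i)=0$.

For each $(i,J)\in\mathcal B_i$, merge its variable and its value of $r$ into the index $(0,J)$. The distribution remains admissible, and the alphabets for $s\ne\top$ have size at most $N^{L+1}$. By minimality, (3) now holds exactly for $R'$. The new conditions (4) are among the old ones. By the derivation of (8), the new conditions (2) hold for $R$ within $(L+1)\varepsilon'$.

Next let $\mathcal B_0$ minimize $\delta(\mathcal A)-R'(\mathcal A)$ over up-sets $\mathcal A\subset\mathcal S_0$. As before, $R'(\mathcal B_0)=0$. Use $U_{\mathcal B_0}$ for time sharing and set $r_s\equiv0$ on $\mathcal B_0$. Condition (2) becomes
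$$\delta(\mathcal A\cup\mathcal B_0)-\delta(\mathcal B_0)\ge R'(\mathcal A),$$
which holds by minimality. Condition (3) is unchanged. Condition (4) follows from the old condition for $(\mathcal A\cup\mathcal B_0)\cap\mathcal D_j$, since conditioning reduces entropy. ∎
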